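# A Short Proof of the Multiplier Criterion for Linear Suboptimality in Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich characterized linear suboptimality by a pointwise multiplier rule for programs with finitely many variables, a locally Lipschitzian cost, and an equilibrium constraint $0\in f(x,y)+Q(x,y)$. Here $f$ is strictly differentiable and $Q$ has a locally closed graph. In addition, either $\nabla_xf$ is onto and $Q$ does not depend on $x$, or the range space is Asplund and regularity, normal compactness, and qualification conditions hold. We give a short proof of this theorem under its original assumptions. The same proof gives the companion theorem on constraints $y\in S(x)$, including its necessity part in Asplund spaces under qualification and normal compactness conditions. The argument uses no extremal principle, fuzzy sum rule, or coderivative calculus. It rests on one application of one lemma, which we derive from Ekeland's principle and the differentiability of a single convex function.

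**Key words.** linear suboptimality – equilibrium constraints – multiplier rules – linear openness – Asplund spaces

**Mathematics Subject Classification:** 90C30, 49J52, 49J53

## 1 Introduction

A point that satisfies a multiplier rule need not be a local minimizer, so one may ask which primal property such a rule expresses. Kruger [11, 12] answered this question for dual conditions formulated at nearby points, by means of his notion of *weak stationarity*. Mordukhovich [15, 16] developed a pointwise theory under the name of *linear suboptimality*.

The paper [16] treats *mathematical programs with equilibrium constraints* (MPECs). Its main result, Theorem 4.4, concerns the minimization of a locally Lipschitzian function of finitely many variables subject to $0\in f(x,y)+Q(x,y)$, with $f$ strictly differentiable and $Q$ locally closed-graph. It shows that linear suboptimality is equivalent to a multiplier rule in two situations. In the first, $\nabla_xf$ is onto and $Q=Q(y)$. In the second, the range space is Asplund, the graph of $Q$ is normally regular and sequentially normally compact, and a qualification condition holds. The underlying Theorem 4.2 of [16] concerns lower semicontinuous costs and locally closed constraints $y\in S(x)$. Under qualification and normal compactness conditions, it gives a rule that is necessary in Asplund spaces and also sufficient in finite dimensions. Our purpose is to prove both theorems in full by a simpler argument.

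The proof in [16] relies on two substantial results. One is the *extremal principle* for linearly subextremal sets. Its standard proofs, including the recent treatments in [1, 2], use Ekeland's principle together with Fabian's *fuzzy sum rule* [6]. That rule is in turn obtained from a smooth renorming, a smooth variational principle, and separable reduction. The other is an exact formula for the normal cone to the feasible set [14, Theorem 4.44], which in the second situation needs the Asplund space calculus once more.

We use neither result, thanks to two changes. First, we never compute the normal cone to the feasible set. Linear suboptimality implies that one explicit Lipschitzian mapping, built from the cost and the constraint together, fails to be open at a linear rate. This failure produces all the multipliers at once. Second, we obtain these multipliers by differentiating one sublinear function, which the Asplund property allows directly. Sufficiency then amounts to adding two inequalities.

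Several of the ideas are borrowed. Deriving optimality conditions from non-openness is a classical method; see Dmitruk, Milyutin and Osmolovskii [4] and Ioffe [10]. Its connection with weak stationarity is due to Kruger [13], and our sufficiency argument adapts the easy half of his extended extremal principle. The statement of Lemma 3.1 is a variant of the dual criterion for linear openness [14, Theorem 4.1]. Its proof adapts a device from differentiability theory, namely examining a Lipschitzian function where its growth in a well-chosen direction is almost maximal; see Fitzpatrick [9], Fabian and Preiss [8], and Fabian, Loewen and Wang [7]. Our contribution is to use this device in place of the fuzzy sum rule and to reduce both theorems to a single application of the resulting lemma.

Section 2 contains the definitions and the classical facts that we quote. Section 3 proves the lemma. Section 4 establishes the multiplier rule for constraints $H(w)\in\Theta$, and Section 5 obtains the two theorems of [16] by choosing $H$ and $\Theta$.

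Throughout, $B_r(x)$ is a closed ball and $\mathbb B$ is the closed unit ball. The symbol $\varepsilon_k\downarrow0$ means that $\varepsilon_k>0$ and $\varepsilon_k\to0$. Finitely many terms of a sequence are discarded whenever convenient. Products carry the maximum norm.

## 2 Definitions and Classical Tools

We use the constructions of [14, 16]. For a subset $\Omega$ of a Banach space, the set of *$\varepsilon$-normals* at $w\in\Omega$ is
$$
\widehat N_\varepsilon(w;\Omega):=\Big\{w^*\ \Big|\ \limsup_{\Omega\ni w'\to w}\frac{\langle w^*,w'-w\rangle}{\|w'-w\|}\le\varepsilon\Big\}.
$$
The *normal cone* $N(\bar w;\Omega)$ consists of the weak* limits of sequences
$$
w_k^*\in\widehat N_{\varepsilon_k}(w_k;\Omega),\qquad \varepsilon_k\downarrow0,\quad \Omega\ni w_k\to\bar w. \tag{2.1}
$$
The set $\Omega$ is *normally regular* at $\bar w$ if $N(\bar w;\Omega)=\widehat N_0(\bar w;\Omega)$. It is *sequentially normally compact* (SNC) at $\bar w$ if every weak* null sequence (2.1) is norm null, as is always the case in finite dimensions. A set-valued mapping $Q$ is *$N$-regular*, respectively SNC, if its graph is normally regular, respectively SNC. Its *coderivative* is
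$$
D^*Q(\bar w,\bar z)(z^*):=\{w^*\mid (w^*,-z^*)\in N((\bar w,\bar z);\operatorname{gph}Q)\}.
$$

Let $\varphi\colon W\to(-\infty,\infty]$ be finite at $\bar w$. We always write
$$
A:=\operatorname{epi}\varphi,\qquad \bar a:=(\bar w,\varphi(\bar w)).
$$
The *basic* and *singular subdifferentials* are
$$
\partial\varphi(\bar w):=\{v^*\mid(v^*,-1)\in N(\bar a;A)\},\qquad
\partial^\infty\varphi(\bar w):=\{v^*\mid(v^*,0)\in N(\bar a;A)\}.
$$
The function $\varphi$ is *SNEC* at $\bar w$ if $A$ is SNC at $\bar a$.

If $a+t\xi\in A$ for all $a\in A$ near $\bar a$ and all small $t>0$, then every element of $N(\bar a;A)$ is nonpositive on $\xi$, by (2.1). Taking $\xi=(0,1)$ shows that $\lambda\ge0$ whenever $(v^*,-\lambda)\in N(\bar a;A)$. If $\varphi$ has Lipschitz constant $\ell$ near $\bar w$, taking $\xi=(h,\ell\|h\|)$ for all $h\in W$ shows that $\partial^\infty\varphi(\bar w)=\{0\}$.

**Definition 2.1 (linear suboptimality [16]).** *Put $\vartheta(C,D):=\sup\{\nu\ge0\mid\nu\mathbb B\subset C-D\}$. A point $\bar w\in\Omega$ is* linearly suboptimal *for $(\varphi,\Omega)$ if*
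$$
\liminf_{\substack{A\ni a\to\bar a,\ \Omega\ni w\to\bar w\\ r\downarrow0}}
\frac{\vartheta\big((A-a)\cap r\mathbb B,\ ((\Omega-w)\times\{0\})\cap r\mathbb B\big)}{r}=0.
$$

As in [16], the values $a=\bar a$ and $w=\bar w$ are allowed. In terms of sequences, the definition asks for $A\ni a_k\to\bar a$, $\Omega\ni w_k\to\bar w$, $r_k\downarrow0$, and $e_k\in W\times\mathbb R$ with $\|e_k\|/r_k\downarrow0$ such that
$$
(a-a_k)-(w-w_k,0)\ne e_k\quad\text{for all } a\in A\cap B_{r_k}(a_k),\ w\in\Omega\cap B_{r_k}(w_k). \tag{2.2}
$$
Passing to an equivalent norm preserves this property, since we may shrink $r_k$ by a constant factor.

A mapping $H$ is *strictly differentiable* at $\bar w$, with derivative $T$, if $H(w)-H(w')-T(w-w')=o(\|w-w'\|)$ as $w,w'\to\bar w$. Then $H$ is Lipschitzian near $\bar w$, and for every sequence $w_k\to\bar w$ there are $\gamma_k\downarrow0$ with
$$
\|H(w)-H(w_k)-T(w-w_k)\|\le\gamma_k\|w-w_k\|\quad\text{for } w \text{ near } w_k. \tag{2.3}
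$$

We quote only the following classical facts.

**Ekeland's principle** [5]. Let $\psi$ be continuous and bounded below on a complete metric space $(M,d)$. For each starting point $m_0$ and each constant $\kappa>0$, there is $m_1\in M$ such that
$$
\psi(m_1)+\kappa d(m_1,m_0)\le\psi(m_0),\qquad \psi(m_1)\le\psi(m)+\kappa d(m,m_1)\quad\text{for all } m\in M.
$$

**Asplund spaces** [3, 14]. A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. This is equivalent to the formulation in [16], that separable subspaces have separable duals. The class contains all finite-dimensional spaces and is closed under finite products. Bounded sequences in the dual of an Asplund space have weak* convergent subsequences.

**Open mapping theorems** (see, e.g., [14, Chapter 1]). If a bounded linear operator $T$ between Banach spaces is onto, then $T^*$ is bounded below. If a mapping $H$ between finite-dimensional spaces has a surjective strict derivative at $\bar w$, then it maps neighborhoods of $\bar w$ onto neighborhoods of $H(\bar w)$.

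## 3 Multipliers from the Failure of Linear Openness

Suppose that the image of a ball misses a point very close to the image of its center. We show that some scalarization of the mapping is then almost maximized at a nearby point.

**Lemma 3.1 (approximate multipliers).** *Let $(M,d)$ be a complete metric space, let $V$ be Asplund, and let $F\colon M\to V$ be $1$-Lipschitz. Let $m_0\in M$, $r>0$, and $0<\varepsilon\le1$. Suppose that some $e\in B_{\varepsilon r}(F(m_0))$ lies outside $F(B_r(m_0))$. Then there are $\widetilde m\in B_{4r}(m_0)$ and $u^*\in V^*$ with $\frac12\le\|u^*\|\le1$ such that*
$$
\langle u^*,F(m)-F(\widetilde m)\rangle\le3\varepsilon\,d(m,\widetilde m)\quad\text{for all } m \text{ near } \widetilde m. \tag{3.1}
$$

**Proof.** *Step 1: a function with slope one.* Apply Ekeland's principle to $\|F(\cdot)-e\|$ with starting point $m_0$ and constant $\varepsilon$. We obtain $m_1\in B_r(m_0)$ such that $c:=\|F(m_1)-e\|\le\varepsilon r$ and
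$$
\|F(m)-e\|+\varepsilon d(m,m_1)\ge c\quad\text{for all } m\in M. \tag{3.2}
$$
Here $c>0$, because $e\notin F(B_r(m_0))$. Define
$$
g(p):=\min\Big\{c,\ \inf_{m\in M}\big[\|F(m)-p\|+\varepsilon d(m,m_1)\big]\Big\},\qquad
\sigma(u):=\sup_{p\in V,\ t>0}\frac{g(p+tu)-g(p)}t .
$$
The function $g$ is $1$-Lipschitz on $V$, so $|\sigma(u)|\le\|u\|$. The function $\sigma$ is positively homogeneous, and splitting an increment of $g$ into two shows that it is subadditive. Hence $\sigma$ is convex and $1$-Lipschitz. Since $g(F(m_1))=0$ and $g(e)=c$, it takes the value $1$ at the unit vector $(e-F(m_1))/c$.

*Step 2: the multiplier.* By Step 1, the open set $\{u\mid\|u\|<1,\ \sigma(u)>\frac12\}$ is nonempty. As $V$ is Asplund, this set contains a point $u$ at which $\sigma$ has a Fréchet derivative $u^*$. Homogeneity gives $\langle u^*,u\rangle=\sigma(u)$, and thus $\frac12\le\|u^*\|\le1$. Choose $\delta\in(0,1)$ so small that $s:=\sigma(u)-\varepsilon\delta>\frac12$ and
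$$
\sigma(u-h)\le\sigma(u)-\langle u^*,h\rangle+\varepsilon\delta=s-\langle u^*,h\rangle+2\varepsilon\delta\quad\text{for }\|h\|\le\delta. \tag{3.3}
$$

Since $s<\sigma(u)$, there are $p\in V$ and $t>0$ with $g(p)+ts<g(p+tu)$. In particular $g(p)<c$, so $g(p)$ equals the infimum in its definition. Hence some $m_2\in M$ satisfies
$$
\|F(m_2)-p\|+\varepsilon d(m_2,m_1)+ts<g(p+tu). \tag{3.4}
$$
The right-hand side is at most $\varepsilon r$. Therefore $d(m_2,m_1)\le r$ and $\rho:=\delta t\le2r$.

Let $m\in B_\rho(m_2)$ and put $h:=(F(m)-F(m_2))/t$, so that $\|h\|\le\delta$. We use $m$ as a competitor in the infimum defining $g(p+th)$ and apply (3.3):
$$
\begin{aligned}
g(p+tu)&\le g(p+th)+t\sigma(u-h)\\
&\le\big[\|F(m_2)-p\|+\varepsilon d(m_2,m_1)+\varepsilon\rho\big]+\big[ts-t\langle u^*,h\rangle+2\varepsilon\rho\big].
\end{aligned}
$$
Comparison with (3.4) yields
$$
\langle u^*,F(m)-F(m_2)\rangle<3\varepsilon\rho\quad\text{for all } m\in B_\rho(m_2). \tag{3.5}
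$$

*Step 3: the point.* Apply Ekeland's principle to $-\langle u^*,F(\cdot)\rangle$ on $B_\rho(m_2)$, with starting point $m_2$ and constant $3\varepsilon$. The resulting point $\widetilde m$ satisfies the inequality in (3.1) for all $m$ in this ball. Moreover, by (3.5),
$$
3\varepsilon\,d(\widetilde m,m_2)\le\langle u^*,F(\widetilde m)-F(m_2)\rangle<3\varepsilon\rho .
$$
Thus the ball is a neighborhood of $\widetilde m$, and $d(\widetilde m,m_0)\le\rho+2r\le4r$. $\triangle$

If the norm of $V$ is Fréchet differentiable off the origin, for example if it is Euclidean, the proof can stop at (3.2). One takes $\widetilde m=m_1$ and lets $u^*$ be the derivative of the norm at $e-F(m_1)$. The rest of the proof serves to cover arbitrary Asplund spaces.

## 4 Linear Suboptimality under Inverse Image Constraints

All the feasible sets that concern us have the form $H^{-1}(\Theta)$, so we treat this form first.

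**Theorem 4.1 (multiplier rule for inverse image constraints).** *Let $W$ and $E$ be Asplund spaces. Let $\varphi\colon W\to(-\infty,\infty]$ be finite at $\bar w$ and lower semicontinuous around it. Let $H\colon W\to E$ be strictly differentiable at $\bar w$ with derivative $T$, and let $\Theta\subset E$ be locally closed around $\bar q:=H(\bar w)\in\Theta$. Put $\Omega:=H^{-1}(\Theta)$ and consider the inclusion*
$$
0\in\partial\varphi(\bar w)+T^*N(\bar q;\Theta). \tag{4.1}
$$

**(i)** *Suppose that*
$$
\big[\,q^*\in N(\bar q;\Theta),\ \ -T^*q^*\in\partial^\infty\varphi(\bar w)\,\big]\ \Longrightarrow\ q^*=0. \tag{4.2}
$$
*Suppose also that either $\Theta$ is SNC at $\bar q$, or $\varphi$ is SNEC at $\bar w$ and $T$ is onto. If $\bar w$ is linearly suboptimal for $(\varphi,\Omega)$, then (4.1) holds.*

**(ii)** *Suppose that $\dim W<\infty$, and that either $T$ is onto or $\Theta$ is normally regular at $\bar q$. If (4.1) holds, then $\bar w$ is linearly suboptimal for $(\varphi,\Omega)$.*

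**Proof.** To prove (i), take sequences as in (2.2) and put $\varepsilon_k:=\|e_k\|/r_k$. Define
$$
F(a,w,q):=\big(a-(w,0),\ q-H(w)\big)\in V:=W\times\mathbb R\times E .
$$
Let $M$ be the intersection of $A\times W\times\Theta$ with a closed ball centered at $\bar m:=(\bar a,\bar w,\bar q)$. For a small enough ball, $M$ is complete and $F$ has a Lipschitz constant $L\ge1$ on $M$.

The points $m_k:=(a_k,w_k,H(w_k))\in M$ tend to $\bar m$. No point $(a,w,q)\in M\cap B_{r_k}(m_k)$ solves the equation
$$
F(a,w,q)=F(m_k)+(e_k,0).
$$
Indeed, its last component gives $H(w)=q\in\Theta$, that is, $w\in\Omega$, and its first component then contradicts (2.2).

Lemma 3.1, applied to $F/L$, provides points $\widetilde m_k=(\widetilde a_k,\widetilde w_k,\widetilde q_k)\to\bar m$ and functionals $u_k^*=(v_k^*,-\lambda_k,q_k^*)$ with $\frac12\le\|u_k^*\|\le1$ such that
$$
\langle u_k^*,F(m)-F(\widetilde m_k)\rangle\le3L\varepsilon_k\|m-\widetilde m_k\|
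\quad\text{for all } m\in A\times W\times\Theta\text{ near }\widetilde m_k .
$$
Vary $a$, $q$, and $w$ one at a time, using (2.3) along $\widetilde w_k$ in the last case. This gives
$$
(v_k^*,-\lambda_k)\in\widehat N_{3L\varepsilon_k}(\widetilde a_k;A),\qquad
q_k^*\in\widehat N_{3L\varepsilon_k}(\widetilde q_k;\Theta),\qquad
\|v_k^*+T^*q_k^*\|\to0. \tag{4.3}
$$
Along a subsequence, $u_k^*$ converges weak* to some $(v^*,-\lambda,q^*)$. By (4.3),
$$
(v^*,-\lambda)\in N(\bar a;A),\qquad q^*\in N(\bar q;\Theta),\qquad v^*+T^*q^*=0 .
$$
We know that $\lambda\ge0$. If $\lambda>0$, division by $\lambda$ gives (4.1).

Suppose that $\lambda=0$. Then (4.2) gives $q^*=0$, and so $v^*=0$. If $\Theta$ is SNC, then $\|q_k^*\|\to0$, and $\|v_k^*\|\to0$ by (4.3). If $\varphi$ is SNEC and $T$ is onto, then $\|v_k^*\|\to0$, hence $\|T^*q_k^*\|\to0$, and so $\|q_k^*\|\to0$. In both cases $\|u_k^*\|\to0$, a contradiction. This proves (i).

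To prove (ii), take $q^*\in N(\bar q;\Theta)$ with $v^*:=-T^*q^*\in\partial\varphi(\bar w)$. We claim that there are $\eta_k\downarrow0$, $A\ni a_k\to\bar a$, and $\Omega\ni w_k\to\bar w$ such that
$$
(v^*,-1)\in\widehat N_{\eta_k}(a_k;A),\qquad q^*\in\widehat N_{\eta_k}(H(w_k);\Theta). \tag{4.4}
$$
In finite dimensions a weak* convergent sequence (2.1) converges in norm, so its limit is itself an $\eta_k$-normal at the $k$th point for suitable $\eta_k\downarrow0$. This gives the points $a_k$. If $\Theta$ is normally regular, take $w_k:=\bar w$. If $T$ is onto, then $\dim E<\infty$, and after enlarging $\eta_k$ the same observation gives $q^*\in\widehat N_{\eta_k}(q_k;\Theta)$ with $\Theta\ni q_k\to\bar q$. The open mapping theorem lets us write $q_k=H(w_k)$ with $w_k\to\bar w$. The claim follows.

By (2.3) and (4.4), every $w\in\Omega$ near $w_k$ satisfies
$$
\begin{aligned}
-\langle v^*,w-w_k\rangle&\le\langle q^*,H(w)-H(w_k)\rangle+\gamma_k\|q^*\|\,\|w-w_k\|\\
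&\le\beta_k\|w-w_k\|,\qquad\text{where }\ \beta_k:=2\eta_k(\|T\|+\gamma_k)+\gamma_k\|q^*\|\to0 .
\end{aligned}
$$
Also, every $a\in A$ near $a_k$ satisfies $\langle(v^*,-1),a-a_k\rangle\le2\eta_k\|a-a_k\|$. Choose $r_k\downarrow0$ so that both estimates hold within distance $r_k$, and add them:
$$
\big\langle(v^*,-1),\ (a-a_k)-(w-w_k,0)\big\rangle\le(2\eta_k+\beta_k)r_k
$$
for all $a\in A\cap B_{r_k}(a_k)$ and $w\in\Omega\cap B_{r_k}(w_k)$. The functional $(v^*,-1)$ takes a larger value at $e_k:=(0,-(3\eta_k+\beta_k)r_k)$. Hence (2.2) holds, and $\|e_k\|/r_k\downarrow0$. $\triangle$

## 5 Characterizations of Linear Suboptimality for MPECs

It remains to choose $H$ and $\Theta$. We put $W:=X\times Y$, $w:=(x,y)$, and $\bar w:=(\bar x,\bar y)$. Linear suboptimality for an MPEC means linear suboptimality for its cost and its feasible set. We begin with the abstract problem
$$
\text{minimize }\varphi(x,y)\quad\text{subject to }y\in S(x), \tag{5.1}
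$$
for which the following statement is Theorem 4.2 of [16].

**Theorem 5.1 (abstract MPECs).** *Let $X$ and $Y$ be Asplund, and let $\bar w$ be feasible for (5.1). Suppose that $\varphi$ is finite at $\bar w$ and lower semicontinuous around it, that $\operatorname{gph}S$ is locally closed around $\bar w$, and that*
$$
\partial^\infty\varphi(\bar w)\cap\big[-N(\bar w;\operatorname{gph}S)\big]=\{0\}. \tag{5.2}
$$

**(i)** *If $S$ is SNC at $\bar w$ or $\varphi$ is SNEC at $\bar w$, then linear suboptimality of $\bar w$ implies*
$$
0\in\partial\varphi(\bar w)+N(\bar w;\operatorname{gph}S). \tag{5.3}
$$

**(ii)** *If $X$ and $Y$ are finite-dimensional, then linear suboptimality of $\bar w$ is equivalent to (5.3).*

**Proof.** Apply Theorem 4.1 with $E:=W$, with $H$ the identity, and with $\Theta:=\operatorname{gph}S$. Then $T$ is onto, (4.2) is (5.2), and (4.1) is (5.3). $\triangle$

We now come to the main result, Theorem 4.4 of [16], which concerns the problem
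$$
\text{minimize }\varphi(x,y)\quad\text{subject to }0\in f(x,y)+Q(x,y). \tag{5.4}
$$

**Theorem 5.2 (MPECs governed by generalized equations).** *Let $X$ and $Y$ be finite-dimensional, let $Z$ be a Banach space, and let $\bar w$ be feasible for (5.4). Suppose that $\varphi$ is Lipschitzian near $\bar w$ and that $f\colon X\times Y\to Z$ is strictly differentiable at $\bar w$. Suppose that the graph of $Q\colon X\times Y\rightrightarrows Z$ is locally closed around $(\bar w,\bar z)$, where $\bar z:=-f(\bar w)$. Assume one of the following:*

**(a)** *$\nabla_xf(\bar w)\colon X\to Z$ is onto, and $Q$ does not depend on $x$.*

**(b)** *$Z$ is Asplund, $Q$ is $N$-regular and SNC at $(\bar w,\bar z)$, and*
$$
0\in\nabla f(\bar w)^*z^*+D^*Q(\bar w,\bar z)(z^*)\ \Longrightarrow\ z^*=0. \tag{5.5}
$$

*Then $\bar w$ is linearly suboptimal for (5.4) if and only if some $z^*\in Z^*$ satisfies*
$$
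-\nabla f(\bar w)^*z^*\in\partial\varphi(\bar w)+D^*Q(\bar w,\bar z)(z^*). \tag{5.6}
$$

**Proof.** In each case we write the feasible set as $H^{-1}(\Theta)$ and check the assumptions of both parts of Theorem 4.1. Since $\partial^\infty\varphi(\bar w)=\{0\}$, condition (4.2) reads $N(\bar q;\Theta)\cap\ker T^*=\{0\}$.

In case (a), take
$$
E:=Y\times Z,\qquad H(x,y):=(y,-f(x,y)),\qquad\Theta:=\{(y,z)\mid z\in Q(y)\}.
$$
The operator $T$ is onto because $\nabla_xf(\bar w)$ is onto. Hence $\ker T^*=\{0\}$ and $\dim E<\infty$, so $E$ is Asplund and $\Theta$ is SNC. Furthermore,
$$
T^*(y^*,-z^*)=(0,y^*)+\nabla f(\bar w)^*z^* .
$$
The graph of $Q$ in $X\times Y\times Z$ is $X\times\Theta$, whose normal cone at $(\bar w,\bar z)$ is $\{0\}\times N(\bar q;\Theta)$, directly from (2.1). Thus (4.1) is (5.6).

In case (b), take
$$
E:=W\times Z,\qquad H(w):=(w,-f(w)),\qquad\Theta:=\operatorname{gph}Q .
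$$
By assumption, $E$ is Asplund and $\Theta$ is normally regular and SNC at $\bar q=(\bar w,\bar z)$. The elements of $N(\bar q;\Theta)$ are the pairs $(w^*,-z^*)$ with $w^*\in D^*Q(\bar w,\bar z)(z^*)$, and
$$
T^*(w^*,-z^*)=w^*+\nabla f(\bar w)^*z^* .
$$
If this vector vanishes, then $z^*=0$ by (5.5), and hence $w^*=0$. So (4.2) holds, and again (4.1) is (5.6). $\triangle$

The results for subdifferential fields in [16, Section 5] are obtained there by substituting chain rules into case (a). That step is unaffected by our proof, and we do not repeat it.
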